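# Degrees of freedom of multilinear low-rank vector autoregression via logarithmic capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilinear low-rank vector autoregression describes $N$ series at $P$ lags with $O(N+P)$ parameters. However, when the regressors are lagged responses, a parameter count need not measure how much noise a fit absorbs. This paper determines that amount for long lags. With ranks $(1,1,1)$, least squares applied to $T$ observations of white noise asymptotically explains the fraction $1-\exp\{-\pi^2N^2P/(4T^2)\}$ of the variance of its response factor. With ranks $(r_1,r_2,r_3)$ and $T\gg N\sqrt P$, the effective degrees of freedom are $(\pi^2/4)\,r_2\min(r_2,r_3)N^2P/T$. The constant is exact if $r_3\ge r_2$ or $r_3$ divides $r_2$, and is within a factor of two otherwise. Moreover, in the exact cases it locates a sharp signal threshold, at which the estimated predictor space passes from consistent to asymptotically orthogonal to the truth. For strong signals, least squares attains the parametric prediction rate, up to a logarithm, once $T$ is a large multiple of $N\sqrt P$, even where the restricted eigenvalue condition fails. The proofs rest on a capacity inequality for the singular values of matrix polynomials.

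*Keywords*: Degrees of freedom; High-dimensional time series; Logarithmic capacity; Phase transition; Tucker decomposition.

## 1 Introduction

Large panels of time series are often fitted with long autoregressions, so that both the number of series and the lag order call for dimension reduction. Consider the vector autoregressive (VAR) model

$$y_t=\mathcal A_1y_{t-1}+\cdots+\mathcal A_Py_{t-P}+\epsilon_t,\qquad y_t\in\mathbb R^N,\quad 1\le t\le T. \tag{1}$$

Wang, Zheng, Lian and Li (2022) stack the transition matrices into an $N\times N\times P$ tensor $\mathcal A$. They restrict its three multilinear ranks, called the response, predictor and temporal ranks, which leaves $O(N+P)$ parameters. Their theory for the resulting multilinear low-rank (MLR) least squares estimator keeps $N$ and $P$ fixed.

In a regression of standard Gaussian noise on $k$ exogenous variables, least squares reduces the residual sum of squares by about $k$. It is natural to ask for the corresponding number here: how much pure noise does the MLR estimator explain? The answer determines what penalty a rank selection criterion needs, and how strong a signal must be before least squares prefers it to noise.

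Existing high-dimensional results do not give this number. The sparse estimator of Wang et al. (2022) is analyzed over a bounded parameter set, and their nuclear norm initializer has error bound $(NP/T)^{1/2}$. Huang, Lu and Li (2023) allow long lags through a group Lasso penalty and exponentially decaying coefficients, with $T\gtrsim s^2N$ for $s$ active lags. Li and Zheng (2025) treat unpenalized least squares under a CP rank restriction. Their general sample size condition involves the peak of the spectral density of the regressors, which is of order $P$ for $P$ stacked lags. All these analyses use a form of restricted strong convexity.

Our work is also related to the search for the most predictable combination of several series (Box and Tiao, 1977), and to random matrix benchmarks for spurious predictability (Bouchaud et al., 2007). Its main idea comes from prediction theory. A process with a gap in its spectrum can be predicted with exponentially small error, at a rate given by a logarithmic capacity (Rosenblatt, 1957; Babayan and Ginovyan, 2023). We show that least squares gains as much as it would by creating such gaps in the sample, and that no other use of the parameters gains more. That spectrally concentrated filters cause difficulty in bilinear problems is known from blind deconvolution (Ahmed, Recht and Romberg, 2014).

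The contributions are as follows.

- (a) We obtain the exact asymptotic amount of white noise explained by the MLR estimator. Until it saturates, it is of order $N^2P/T$ rather than $N+P$.
- (b) For weak signals, we locate an all-or-nothing threshold for estimating the predictor space, including its constant.
- (c) For strong signals, we prove that the unpenalized estimator predicts at a nearly parametric rate from order $N\sqrt P$ observations. This order is necessary when the response rank does not exceed the predictor rank.

Section 2 gives the setting and explains the mechanism. Sections 3 and 4 treat white noise and low-rank signals, respectively, and Section 5 concludes. The theorems are proved in Appendix A, using five lemmas from Appendix B.

## 2 Multilinear low-rank least squares with long lags

### 2.1 Notation and estimator

Denote by $\|\cdot\|$ the Euclidean or spectral norm, by $\|\cdot\|_{\rm F}$ the Frobenius norm, and by $\sigma_j(\cdot)$ the $j$th largest singular value. For a tensor $\mathcal B$ with slices $\mathcal B_1,\dots,\mathcal B_P\in\mathbb R^{N\times N}$, let

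$$\mathcal B(z)=\sum_{j=1}^P\mathcal B_jz^j,\qquad \|\mathcal B\|_\infty=\max_{|z|=1}\|\mathcal B(z)\|.$$

Products of tensors with matrices are taken slice by slice. The multilinear ranks of $\mathcal B$ are the rank of $\mathcal B_{(1)}=(\mathcal B_1,\dots,\mathcal B_P)$, the rank of $\mathcal B_{(2)}=(\mathcal B_1',\dots,\mathcal B_P')$, and the dimension of the span of the slices.

Let $\Theta$ be the set of tensors with ranks at most $(r_1,r_2,r_3)$. We take each $r_i$ to be at most the product of the other two, as is true of the ranks of any tensor.

We observe $y_{1-P},\dots,y_T$. Let $y$, $\epsilon$ and $f_{\mathcal B}$ stack $y_t$, $\epsilon_t$ and $\sum_j\mathcal B_jy_{t-j}$ over $1\le t\le T$. The MLR estimator and the sum of squares it explains are defined by

$$L(\mathcal B)=\|y-f_{\mathcal B}\|^2,\qquad \widehat{\mathcal A}\in\arg\min_{\mathcal B\in\Theta}L(\mathcal B),\qquad D=L(0)-L(\widehat{\mathcal A}).$$

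A minimizer exists with probability tending to one by Lemma 4(a), and all results hold for every minimizer. They are stated in terms of

$$\tau=\frac{\pi N\sqrt P}{2T}\qquad\text{and}\qquad q=\min(r_2,r_3).$$

### 2.2 Assumptions

**Assumption 1** (Stable Gaussian process). The series is the stationary solution of (1), where $\mathcal A\in\Theta$, the $\epsilon_t$ are i.i.d. $N(0,\Sigma)$, and $I-\mathcal A(z)$ is invertible for $|z|\le1$. For a constant $M$, the eigenvalues of $\Sigma$, and those of $\{I-\mathcal A(z)\}^*\{I-\mathcal A(z)\}$ for $|z|=1$, lie in $[1/M,M]$.

**Assumption 2** (Dimensions). The ranks are fixed. As $T\to\infty$, we have $P\log T=o(N)$, $N\log T=o(T)$ and $P^2=o(T)$.

**Assumption 3** (Long lags). $T\log T=o(NP)$.

Assumption 1 is the usual spectral condition (Basu and Michailidis, 2015). Under Assumption 2, the sample is much larger than the number of parameters. The restriction $P^2=o(T)$ is weaker than the classical sieve condition $P^3=o(T)$. Assumption 3 says that a single equation of (1) has many more regressors than observations.

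### 2.3 Connection with prediction theory

The following informal calculation explains the quantity $\tau$. A loading vector $v\in\mathbb R^N$ can be chosen so that about $N$ Fourier coefficients of the observed series $v'y_t$ vanish. Its sample spectrum then has a gap $|\omega|<\alpha$, where $\alpha\approx\pi N/T$. The rest of the unit circle has capacity $\cos(\alpha/2)$. Hence $P$ lags reduce the prediction variance by the factor $\cos^{2P}(\alpha/2)\approx e^{-\tau^2}$.

The filter that achieves this has coefficients exponentially large in $NP/T$, so ordinary covering arguments are too crude to show that it is optimal. We instead control the set of frequencies at which a fitted filter can be very large. We then use the fact that an arc has the least capacity among subsets of the circle of given length.

## 3 Fitting white noise

**Theorem 1.** *Suppose that the $y_t$ are i.i.d. $N(0,I_N)$ and that Assumptions 2 and 3 hold. Then*

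$$\{1-o_p(1)\}\Big\lfloor\frac{r_2}{q}\Big\rfloor\big(1-e^{-q^2\tau^2}\big)\ \le\ \frac DT\ \le\ \{1+o_p(1)\}\,r_1\big(1-e^{-r_2q\tau^2/r_1}\big).$$

For all ranks, Theorem 1 shows that $D$ is of order $\min(T,N^2P/T)$. The two bounds agree in the following cases.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $r_2=r_1r_3$, then*
$$D/T=\{1+o_p(1)\}\,r_1\Big[1-\exp\Big\{-\frac{\pi^2r_3^2N^2P}{4T^2}\Big\}\Big].$$

*(b) If $\tau\to0$, and $r_3\ge r_2$ or $r_3$ divides $r_2$, then*
$$D=\{1+o_p(1)\}\,\frac{\pi^2}{4}\,r_2\min(r_2,r_3)\,\frac{N^2P}{T}.$$

For example, take ranks $(1,1,1)$, $N\sim T^{0.9}$ and $P\sim T^{0.2}$. The number of parameters per observation tends to zero. Yet the $R^2$ of the fitted response factor tends to $1-e^{-\pi^2/4}\approx0.915$ on pure noise.

The constant in part (b) does not involve the response rank. Without the divisibility condition, the two bounds of Theorem 1 differ by a factor less than two as $\tau\to0$.

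**Remark 1.** Suppose that ranks $(r,r,r)$ with $0\le r\le\bar r$ are compared by adding $\log T$ times the number of parameters to the minimized loss. Under Assumption 3, this penalty is $o(N^2P/T)$. If $\tau\to0$, part (b) shows that the criterion selects the largest rank $\bar r$ on white noise, with probability tending to one.

## 4 Fitting a low-rank signal

Let $U_1\in\mathbb R^{N\times r_1}$ and $U_2\in\mathbb R^{N\times r_2}$ be orthonormal response and predictor loadings of $\mathcal A$, and let $\widehat U_2$ be an orthonormal predictor loading of $\widehat{\mathcal A}$. Write $\lambda_j=\sigma_j(\mathcal A_{(2)})$ and

$$\kappa(V)=r_2-\|U_2'V\|_{\rm F}^2,\qquad \widehat\kappa=\kappa(\widehat U_2).$$

Thus $\widehat\kappa$ equals zero when the two predictor spaces coincide, and $r_2$ when they are orthogonal.

### 4.1 A sharp threshold for weak signals

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $\Sigma=I_N$, $\tau\to0$ and $\|\mathcal A\|_\infty=O(\tau)$. Fix $\delta>0$, and let*
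$$\lambda_*=\sqrt q\,\tau=\frac\pi2\,\frac{N\sqrt{P\min(r_2,r_3)}}{T}.$$

*(a) If $\lambda_{r_2}\ge(1+\delta)\lambda_*$, then $\widehat\kappa\to0$ in probability and $T^{-1}\|f_{\widehat{\mathcal A}}-f_{\mathcal A}\|^2=o_p(\|\mathcal A\|_{\rm F}^2)$.*

*(b) If $\lambda_1\le(1-\delta)\lambda_*$, and $r_3\ge r_2$ or $r_3$ divides $r_2$, then $\widehat\kappa\to r_2$ in probability.*

The condition on $\|\mathcal A\|_\infty$ holds whenever $\sum_j\|\mathcal A_j\|=O(\tau)$. For the ranks in part (b) and equal $\lambda_j$, there is no phase of partial recovery. This covers every model with one predictor factor.

**Remark 2.** The threshold is far above the parametric noise level $(N/T)^{1/2}$, and it is a property of the estimator. If the minimization is restricted to $\|\mathcal B\|_\infty\le T$, the same proof gives the conclusion of part (a) whenever $\lambda_{r_2}\ge\delta\tau$, because the quantities $m_j$ in that proof vanish.

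### 4.2 Sample size for strong signals

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $M$ and the ranks, such that the following hold with probability tending to one.*

*(a) If $\lambda_{r_2}\ge1/M$ and $T\ge CN\sqrt P$, then*
$$\widehat\kappa+T^{-1}\|f_{\widehat{\mathcal A}}-f_{\mathcal A}\|^2\le CN\log T/T.$$
*If also $T\ge CN\sqrt{P\log T}$, then $\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}^2\le CN\log T/T$.*

*(b) If $r_1\le r_2$ and $T\le cN\sqrt P$, then $T^{-1}\|f_{\widehat{\mathcal A}}-f_{\mathcal A}\|^2\ge c$ and $\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}\ge e^{cT/N}$.*

**Remark 3.** Part (a) needs no sparsity, no decay over lags and no bound on the parameter space. It covers the range $N\sqrt{P\log T}\ll T\ll NP/\log T$, in which the restricted eigenvalue condition is false even for rank-one tensors. Indeed, the filter $a$ in the proof of Lemma 2(b) has $|a(1)|\ge e^{cNP/T}$ in this range, while its fitted values have norm $O(\sqrt T)$.

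## 5 Conclusion and discussion

In a multilinear low-rank VAR, the predictor loadings can remove a band of frequencies from the sample, and the temporal loadings can exploit the resulting gap. This paper shows that the interaction is worth $(\pi^2/4)r_2\min(r_2,r_3)N^2P/T$ degrees of freedom. The same quantity governs the signal strength and the sample size that least squares needs.

The results are asymptotic, and no numerical study is reported. They do not conflict with the fixed-dimensional setting of Wang et al. (2022), whose empirical example has $NP<T$ and so is far from the regime of Assumption 3.

Three questions remain open. Firstly, when $r_3<r_2$ and $r_3$ does not divide $r_2$, the constant is known only within a factor of two. Secondly, the theorems concern global minimizers, and alternating least squares may stop elsewhere. Lastly, the proofs use Gaussianity and $P^2=o(T)$, and it would be useful to relax both.

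## Appendix A Proofs of Theorems 1–3

We write "w.h.p." for "with probability tending to one", and take $T$ large throughout. Constants $c,C$ may depend on $M$, the ranks and fixed auxiliary constants. Let $n=T+P$ and $\ell=\log T+NP/T$. Assumption 2 gives $P\ell=o(N)$. With Assumption 3, it also gives $N\ell\asymp T\tau^2$ and $N\log T=o\{T\min(1,\tau^2)\}$.

*Gaussian bounds.* Let $X$ be the $n\times N$ matrix with rows $y_{1-P}',\dots,y_T'$, let $Y$ consist of its last $T$ rows, and let $E$ have rows $\epsilon_1',\dots,\epsilon_T'$. The covariance of $\mathrm{vec}(X)$ has eigenvalues in $[M^{-2},M^2]$ (Basu and Michailidis, 2015, Proposition 2.3). We use three standard facts.

- **(G1)** For a nonrandom matrix $H$, $\|HX\|\le C(\|H\|_{\rm F}+\sqrt N\|H\|)$ with probability at least $1-e^{-N}$.
- **(G2)** A Gaussian vector in $\mathbb R^k$ with covariance at least $M^{-2}I$ has norm at most $\eta\sqrt k$ with probability at most $(2M\eta)^k$.
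- **(G3)** If a nonrandom $H$ has $k\le(1-\delta)N$ orthonormal rows, then $\sigma_k(HX)\ge c_\delta\sqrt N$ w.h.p.

The first follows from Gaussian concentration and a net of the sphere, and the second from bounding the density. The third follows from the first two and a net of the sphere in $\mathbb R^k$. We always work on the event $\|X\|+\|E\|\le C\sqrt T$.

For a nonrandom tensor $\mathcal C$ and real $\theta$, successive conditioning gives

$$\mathbb E\exp\{\theta\langle\epsilon,f_{\mathcal C}\rangle-M\theta^2\|f_{\mathcal C}\|^2/2\}\le1. \tag{2}$$

Put $G(\mathcal C)=2\langle\epsilon,f_{\mathcal C}\rangle-\|f_{\mathcal C}\|^2$, so that $L(\mathcal A)-L(\mathcal B)=G(\mathcal B-\mathcal A)$.

*Parametrization.* Every $\mathcal B\in\Theta$ can be written as $\mathcal B(z)=UB(z)V'$, with orthonormal $U\in\mathbb R^{N\times r_1}$ and $V\in\mathbb R^{N\times r_2}$. We identify $V$ with $\mathrm{vec}(V)$, and define the linear maps

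$$Z:V\mapsto(V'y_t)_{1-P\le t\le T},\qquad W_B:(x_t)_{1-P\le t\le T}\mapsto\Big(\sum_jB_jx_{t-j}\Big)_{1\le t\le T}.$$

Then $\|Z\|=\|X\|$, $\|W_B\|\le\|B\|_\infty$ and $\|f_{\mathcal B}\|=\|W_BZV\|$.

Call $\mathcal B$ *tame* if $\|f_{\mathcal B}\|\le T$. Every $\mathcal B\in\Theta$ with $L(\mathcal B)\le L(0)$ is tame, since then $\|f_{\mathcal B}\|\le2\|YU\|_{\rm F}\le C\sqrt T$.

Let $m_j(\mathcal B,\Lambda)=m_j(B,\Lambda)$ be the fraction of the unit circle on which $\sigma_j(B(z))>\Lambda$. If $m_1\le aN/T$ and $\sum_jm_j\le bN/T$ with $a,b$ bounded, then $\log\sec x\sim x^2/2$ gives

$$2nP\sum_j\log\sec(\pi m_j/2)\le\{ab+o(1)\}T\tau^2. \tag{3}$$

*Nets.* Let $h(\mathcal B)=\lceil\log(T+\|\mathcal B\|_\infty)\rceil$. Round the coefficients of $B$ to $T^{-3}\mathbb Z$ to obtain $B^\circ$, so that $\|B-B^\circ\|_\infty\le T^{-2}$. For $h\ge\log T$, the set $\mathcal N_h$ of all $B^\circ$ arising from $h(\mathcal B)\le h$ has at most $e^{CPh}$ elements.

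We may also move $U$ and $V$ to $T^{-3}e^{-h}$-nets of orthonormal matrices. This gives the *full net of level $h$*, which has at most $e^{CNh}$ triples. Passing to it changes $f_{\mathcal B}$ by $O(T^{-3/2})$.

### Proof of Theorem 1

The lower bound is Lemma 2(a). For the upper bound, write $\widehat{\mathcal A}=UBV'$ and let $\varrho$ be the residual sum of squares in the directions $U$. Then $D=\|YU\|_{\rm F}^2-\varrho$. Since $\|Y'Y/T-I\|=o_p(1)$, we have $\|YU\|_{\rm F}^2=r_1T\{1+o_p(1)\}$.

By passing to subsequences, we may assume that $\tau\to\infty$ or that $\tau$ is bounded. In the first case, $\varrho\ge0$ gives the result.

In the second case, set $s=\exp(-r_2q\tau^2/r_1)$. Lemmas 4(b) and 5, with (3) and arbitrarily small $\delta$, yield

$$\|YU\|_{\rm F}^2-\varrho/s-r_1T\log s\le r_2qT\tau^2+o_p(T\tau^2).$$

Since $-r_1T\log s=r_2qT\tau^2$, this says that $\varrho\ge s\|YU\|_{\rm F}^2-o_p(T\tau^2)$. Hence $D\le(1-s)\|YU\|_{\rm F}^2+o_p(T\tau^2)$. The result follows because $1-s\asymp\tau^2$. ∎

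### Proof of Theorem 2

For $\mathcal B=UBV'$, define

$$\mathcal A^\parallel=\mathcal AVV',\qquad\mathcal A^\perp=\mathcal A-\mathcal A^\parallel,\qquad\mathcal D=\mathcal B-\mathcal A^\parallel,\qquad g=f_{\mathcal A^\perp}.$$

Since $L(\mathcal B)=\|\epsilon+g-f_{\mathcal D}\|^2$,

$$L(\mathcal B)-L(\mathcal A)=\|g\|^2+2\langle\epsilon,g\rangle-2\langle f_{\mathcal D},g\rangle-G(\mathcal D). \tag{4}$$

The spectral density of $y_t$ shows that the covariance of $\mathrm{vec}(X)$ is within $C\tau$ of the identity. We bound the terms of (4) in turn.

First, fix $V$. Then $g$ is Gaussian with covariance at most $C\tau^2I$, and $\mathbb E\|g\|^2=\{1+O(\tau)\}T\|\mathcal A^\perp\|_{\rm F}^2$. Apply Gaussian concentration to $\|g\|$, apply (2) with $\theta=\pm\{N\log T/(T\tau^2)\}^{1/2}$, and take a union bound over a $T^{-2}$-net of $V$. Uniformly in $V$,

$$\|g\|^2=T\|\mathcal A^\perp\|_{\rm F}^2+o_p(T\tau^2),\qquad\langle\epsilon,g\rangle=o_p(T\tau^2). \tag{5}$$

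The same estimates for $\mathcal A$ itself give $L(0)-L(\mathcal A)=T\|\mathcal A\|_{\rm F}^2+o_p(T\tau^2)$.

Second, fix $(U,B,V)$ and condition on $XV$, which determines $f_{\mathcal D}$. The conditional mean of $X(I-VV')$ has Frobenius norm at most $C\tau\|XV\|_{\rm F}$. Thus $g$ has conditional mean of norm at most $C\tau^2\|XV\|_{\rm F}$, and conditional covariance at most $C\tau^2I$. With probability at least $1-2e^{-x}$,

$$|\langle f_{\mathcal D},g\rangle|\le C\|f_{\mathcal D}\|\,(\tau^2\|XV\|_{\rm F}+\tau\sqrt x).$$

Take $x$ to be a large multiple of $N\ell\asymp T\tau^2$, and use the full net of level $C\ell$. By Lemma 4(a), this net covers $\mathcal B=\widehat{\mathcal A}$, which we take from now on, with $V=\widehat U_2$. Therefore, w.h.p.,

$$|\langle f_{\mathcal D},g\rangle|\le C\tau^2\sqrt T\|f_{\mathcal D}\|+1. \tag{6}$$

Third, $\mathcal D$ and $\mathcal D/2$ are tame and have ranks at most $(2r_1,r_2,2r_3)$. Since $\|\mathcal A^\parallel\|_\infty\le1$, their values of $m_j$ at level $T^{K+1}$ are at most $m_j(\widehat{\mathcal A},T^K)$. Lemma 4(b) and (c), Lemma 5 with $s=1$, and (3) give

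$$\max\{G(\mathcal D),G(\mathcal D/2)\}\le T\tau^2\{q\widehat\kappa+o_p(1)\}. \tag{7}$$

The left side of (4) is nonpositive, so (5) and (6) give $-G(\mathcal D)\le o_p(T\tau^2)+C\tau^2\sqrt T\|f_{\mathcal D}\|$. The identity $\|f_{\mathcal D}\|^2=4G(\mathcal D/2)-2G(\mathcal D)$ now yields

$$\|f_{\mathcal D}\|^2\le T\tau^2\{4q\widehat\kappa+o_p(1)\}+C\tau^2\sqrt T\|f_{\mathcal D}\|. \tag{8}$$

Hence $\|f_{\mathcal D}\|=O_p(\tau\sqrt T)$, and the cross term (6) is $o_p(T\tau^2)$. Returning to (4),

$$L(\widehat{\mathcal A})-L(\mathcal A)\ge T\big(\|\mathcal A^\perp\|_{\rm F}^2-\lambda_*^2\widehat\kappa\big)-o_p(T\tau^2). \tag{9}$$

For (a), note that $\|\mathcal A^\perp\|_{\rm F}^2\ge\lambda_{r_2}^2\widehat\kappa$. Thus (9) forces $\widehat\kappa=o_p(1)$. By (5) and (8), both $\|g\|^2$ and $\|f_{\mathcal D}\|^2$ are then $o_p(T\tau^2)$, and $f_{\widehat{\mathcal A}}-f_{\mathcal A}=f_{\mathcal D}-g$.

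For (b), Lemma 2(a) bounds the left side of (9) above by $T(\|\mathcal A\|_{\rm F}^2-r_2\lambda_*^2)+o_p(T\tau^2)$. Therefore

$$\lambda_*^2(r_2-\widehat\kappa)\le\|\mathcal A^\parallel\|_{\rm F}^2+o_p(\tau^2)\le\lambda_1^2(r_2-\widehat\kappa)+o_p(\tau^2),$$

which gives $r_2-\widehat\kappa=o_p(1)$. ∎

### Proof of Theorem 3

Write $\Delta=\mathcal B-\mathcal A$. Apply (2) with $\theta=1/(2M)$, and take a union bound over the full nets of all levels. Then w.h.p. every tame $\mathcal B\in\Theta$ satisfies

$$G(\Delta)\le-\|f_\Delta\|^2/2+CNh(\mathcal B). \tag{10}$$

(a) Fix $(U,B,V)$ and let $\mathcal A^\perp=\mathcal A(I-VV')$. Since $\Delta(I-VV')=-\mathcal A^\perp$, the covariance of $f_\Delta$ is at least $M^{-2}W_{\mathcal A^\perp}W_{\mathcal A^\perp}'$. This matrix has bounded norm, and its trace is $M^{-2}T\|\mathcal A^\perp\|_{\rm F}^2\ge cT\kappa(V)$. Hence

$$\mathbb E\exp(-\|f_\Delta\|^2/2)=\det\{I+\mathrm{var}(f_\Delta)\}^{-1/2}\le e^{-cT\kappa(V)}.$$

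By Markov's inequality and the same nets, w.h.p. every tame $\mathcal B\in\Theta$ satisfies $T\kappa(V)\le C\{\|f_\Delta\|^2+Nh(\mathcal B)\}$.

Now take $\mathcal B=\widehat{\mathcal A}$, for which $G(\Delta)\ge0$. Combining the last bound with (10) and Lemma 4(d),

$$T\widehat\kappa+\|f_\Delta\|^2\le CNh(\widehat{\mathcal A})\le CN\log T+C\tau^2T\widehat\kappa.$$

For small $\tau$, the last term is absorbed on the left. This proves the first claim.

The Frobenius bound uses two more estimates. The sample second moment matrix of $(U_2'y_{t-j})_{1\le j\le P}$ has $O(P^2)$ entries, each of variance $O(1/T)$. As $P^2=o(T)$, w.h.p.

$$\|\Delta U_2U_2'\|_{\rm F}\le CT^{-1/2}\|f_{\Delta U_2U_2'}\|.$$

Next, for unit vectors $w\in\mathbb R^P$ and $v\in\mathbb R^N$, the Gaussian vector $(\sum_jw_jv'y_{t-j})_{1\le t\le T}$ has covariance with trace at most $CT$ and norm at most $CP$. By concentration and $1/4$-nets of the two spheres, its norm is at most $C\sqrt{T+NP}$ for all $w,v$, w.h.p. Expanding into orthogonal rank-one terms gives $\|f_{\mathcal C}\|\le C\sqrt{T+NP}\,\|\mathcal C\|_{\rm F}$ for all $\mathcal C$ with first two ranks at most $2r_1$ and $2r_2$.

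Let $R=\widehat U_2\widehat U_2'(I-U_2U_2')$, so that $\|R\|_{\rm F}^2=\widehat\kappa$. Then $\Delta=\Delta U_2U_2'+\mathcal AR+\Delta R$, and $\|f_{\mathcal AR}\|\le C\sqrt{T\widehat\kappa}$. The two estimates give

$$\|\Delta\|_{\rm F}\le C\Big\{T^{-1/2}\|f_\Delta\|+\sqrt{\widehat\kappa}+\sqrt{(1+NP/T)\widehat\kappa}\,\|\Delta\|_{\rm F}\Big\}.$$

By the first claim, $(1+NP/T)\widehat\kappa\le o(1)+C\tau^2\log T$. The last term is therefore absorbed under the stronger sample size condition.

(b) For $\mathcal B=\widehat{\mathcal A}$, Lemma 2(b) gives $G(\Delta)\ge cT$. Since $\Delta$ has response rank at most $2r_1$, we have $G(\Delta)\le C\|E\|\,\|f_\Delta\|$, so $\|f_\Delta\|^2\ge cT$. Moreover, (10) gives $h(\widehat{\mathcal A})\ge cT/N$, which dominates $\log T$. The last claim follows from $\|\widehat{\mathcal A}\|_\infty\le\sqrt P\|\widehat{\mathcal A}\|_{\rm F}$ and $\|\mathcal A\|_{\rm F}\le C$. ∎

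## Appendix B Five auxiliary lemmas

The first lemma is deterministic. Its last part extends the classical Bernstein–Walsh argument to all singular values of a matrix polynomial.

**Lemma 1** (Capacity inequality). *Let $B$ be an $r_1\times r_2$ matrix polynomial of degree at most $P$. Let $\Lambda>0$ and $m_j=m_j(B,\Lambda)$.*

*(a) If $\sigma_k(W_B)\le\Lambda$, then $\sum_jm_j\le(k+r_1P)/n$.*

*(b) If $m_1\le1/2$, then $\log\|B\|_\infty\le\log\Lambda+2Pm_1$.*

*(c) $\sum_i\log^+\{\sigma_i(W_B)/\Lambda\}\le nP\sum_j\log\sec(\pi m_j/2)$.*

**Proof.** Assume $\Lambda=1$ by scaling. Let $S_\phi$ be the cyclic lag operator on $\mathbb C^n$, with the wrapped entry multiplied by $e^{i\phi}$. It is unitary, and its eigenvalues are the $n$th roots of $e^{i\phi}$. The singular values of $C_\phi=\sum_jS_\phi^j\otimes B_j$ are therefore those of $B(z)$ at these roots. Deleting the $r_1P$ rows with $t\le0$ gives $W_B$, so

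$$\sigma_{i+r_1P}(C_\phi)\le\sigma_i(W_B)\le\sigma_i(C_\phi).$$

Averaging over $\phi$ proves (a). It also bounds the left side of (c) by $n$ times the mean of $\sum_j\log^+\sigma_j(B(z))$ over the circle.

For (b), we use the sharp Remez inequality (Tikhonov and Yuditskii, 2020, Theorem 1.2). It states that a polynomial of degree at most $P$, bounded by one on the circle outside a set of length $s$, is bounded on the whole circle by $\mathsf T_P(\sec(s/4))$, where $\mathsf T_P$ is the Chebyshev polynomial. Apply it to $u^*B(z)v$ for unit vectors $u,v$, and note that

$$\log\mathsf T_P(\sec(\pi m_1/2))\le P\tan(\pi m_1/2)\le2Pm_1.$$

For (c), assume $m_1<1$, as otherwise the right side is infinite. The compact sets $F_j=\{|z|=1:\sigma_j(B(z))\le1\}$ increase with $j$. Let $\mu_j$ be the equilibrium measure of $F_j$, and put

$$g_j(z)=\int\log|z-\zeta|\,d\mu_j(\zeta)-\log\operatorname{cap}(F_j).$$

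By Frostman's theorem, $g_j\ge0$ everywhere. It is harmonic off $F_j$ and equals $\log|z|+O(1)$ at infinity. Its mean over the circle is $-\log\operatorname{cap}(F_j)$. A compact subset of the circle of length $s$ has capacity at least $\sin(s/4)$ (Ransford, 1995, Theorem 5.3.2). Hence this mean is at most $\log\sec(\pi m_j/2)$.

Let $\wedge^jB$ be the matrix of $j\times j$ minors, with $\wedge^0B=1$. It has degree at most $jP$ and norm $\sigma_1\cdots\sigma_j$. We claim that

$$\log^+\|{\wedge^j}B(z)\|\le P\{g_1(z)+\cdots+g_j(z)\},\qquad z\in\mathbb C. \tag{11}$$

Suppose that this holds for $j-1$. On $F_j$ we have $\|{\wedge^j}B\|\le\|{\wedge^{j-1}}B\|$, which gives (11) there.

Off $F_j$, all of $g_1,\dots,g_j$ are harmonic. Thus $\psi=\log\|{\wedge^j}B\|-P\sum_{i\le j}g_i$ is subharmonic there, and it is bounded above near infinity. By the induction hypothesis,

$$\psi\le\log\|{\wedge^j}B\|-\log^+\|{\wedge^{j-1}}B\|.$$

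The right side has nonpositive upper limit at every point of $F_j$. The maximum principle gives $\psi\le0$, which proves (11).

Finally, $\sum_j\log^+\sigma_j(B)=\max_j\log^+\|{\wedge^j}B\|\le P\sum_jg_j$. Taking means proves (c). ∎

**Lemma 2** (Fitting a spectral gap). *Suppose that Assumptions 1 and 2 hold.*

*(a) If Assumption 3 holds, $\Sigma=I$ and $\|\mathcal A\|_\infty\to0$, then $D\ge\{1-o_p(1)\}\lfloor r_2/q\rfloor T(1-e^{-q^2\tau^2})$.*

*(b) If $r_1\le r_2$ and $\tau$ exceeds a sufficiently large constant, then $L(\mathcal A)-L(\widehat{\mathcal A})\ge cT$ w.h.p.*

**Proof.** We use a classical Chebyshev construction for a circular arc. Let $0<\alpha\le\pi/2$, $\gamma=\cos(\alpha/2)$ and $\xi=(z^{1/2}+z^{-1/2})/(2\gamma)$. With $\mathsf U_{p-1}$ the Chebyshev polynomial of the second kind, put

$$a(z)=\gamma^pz^{p/2}\Big\{\mathsf T_p(\xi)+\frac{z^{-1/2}-z^{1/2}}{2\gamma}\,\mathsf U_{p-1}(\xi)\Big\}.$$

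This is a real polynomial of degree at most $p$. Each of its two terms contributes $1/2$ to the constant coefficient, so $a(0)=1$. For $z=e^{i\omega}$ with $\alpha<|\omega|\le\pi$, write $\xi=\cos\phi$. Then

$$|a(e^{i\omega})|^2=\gamma^{2p}\Big\{1+\frac{\sin^2(\alpha/2)\,\sin^2(p\phi)}{\sin^2(\omega/2)-\sin^2(\alpha/2)}\Big\}.$$

Let $S=S_0$ be the cyclic lag operator, and let $H_\alpha$ be the circulant matrix with Fourier multiplier $\min(1,\alpha/|\omega|)$. If $x\in\mathbb R^n$ has no Fourier component at $|\omega|<\alpha/(1-\delta)$, it follows that

$$\|a(S)x\|^2\le e^{-p\alpha^2/4}\big(\|x\|^2+C_\delta\|H_\alpha x\|^2\big). \tag{12}$$

For a symmetric set $J$ of frequencies, let the rows of $\Pi_J$ be a real orthonormal basis of the sinusoids at the Fourier frequencies $2\pi k/n$ in $J$.

(a) Fix a small $\delta>0$ and put $\beta=(1-\delta)\pi N/n$. Define the bands

$$I_l=\{(l-1)\beta\le|\omega|<l\beta\},\quad 1\le l\le q,\qquad I=I_1\cup\cdots\cup I_q.$$

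Each $I_l$ contains $(1-\delta)N+O(1)$ Fourier frequencies. For $l\ge2$, let $J_l$ be the part of $I_l$ at distance at least $\delta\beta/(4q)$ from its complement.

Let $p_0=\lfloor\delta P/2\rfloor$. For $l\ge2$, let $b_l(e^{i\omega})$ be $e^{ip_0\omega}$ times the Fejér mean of degree $p_0-1$ of the indicator of $I_l$. This is a real polynomial of degree less than $2p_0$, with $b_l(0)=0$. On the circle $|b_l|\le1$, and the sum of $|b_l|$ over the Fourier frequencies is at most $N$. Since $p_0\beta\to\infty$, $|b_l|$ tends uniformly to one on $J_l$, and to zero on $J_{l'}$ for $l'\ne l$.

Let $v_1$ range over $\mathbb R^N$, and for $l\ge2$ let $v_l$ range over the row space of $\Pi_{J_l}X$. Consider the linear equations

$$\Pi_Ix=0,\qquad x=Xv_1+\sum_{l=2}^qb_l(S)Xv_l.$$

The unknowns outnumber the equations by at least $\delta N/2-O(1)$. By (G1) and (G3), the equations on $J_l$ imply, w.h.p.,

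$$c\|v_l\|\le C\|v_1\|+o(1)\sum_{l'\ge2}\|v_{l'}\|.$$

Thus every solution has $\|v_l\|\le C\|v_1\|$, and is determined by $v_1$. We can therefore choose $\nu=\lfloor r_2/q\rfloor$ solutions whose vectors $v_1^{(1)},\dots,v_1^{(\nu)}$ are orthonormal.

Take $\alpha=(1-\delta)q\beta$ and $p=P-2p_0$, and define

$$\mathcal B(z)=\sum_{i=1}^\nu v_1^{(i)}\Big[\{1-a(z)\}v_1^{(i)}-\sum_{l=2}^qa(z)b_l(z)v_l^{(i)}\Big]'.$$

Its ranks are at most $(\nu,\nu q,q)$, so $\mathcal B\in\Theta$. Its residuals in the direction $v_1^{(i)}$ are the last $T$ entries of $a(S)x^{(i)}$.

Apply (G1) to $H_\alpha$, to the multipliers $|b_l|^{1/2}$, and to the first $P$ rows of $X$. For each chosen solution, this gives $\|H_\alpha x\|^2=O(N)$ and $\|x\|^2\le\|Yv_1\|^2+O(N)$. Concentration and a net also give $\|Y'Y/T-I\|=o_p(1)$. Finally, $p\alpha^2/4\ge(1-\delta)^6q^2\tau^2$. Hence (12) yields

$$L(0)-L(\mathcal B)\ge\{1-o_p(1)\}\,\nu T\big(1-e^{-(1-\delta)^6q^2\tau^2}\big)-O(N).$$

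The term $O(N)$ is negligible and $\delta$ is arbitrary, which proves (a).

(b) Fix a small $\eta>0$, and let $I=\{|\omega|<\eta\pi N/n\}$. The constants below do not depend on $\eta$. W.h.p., $\|\Pi_IXU_1\|\le C\sqrt{\eta N}$, and by (G3) the smallest singular value of $\Pi_IX$ is at least $c\sqrt N$. Project $U_1$ onto the kernel of $\Pi_IX$ and orthonormalize. This gives $V\in\mathbb R^{N\times r_1}$ with $\Pi_IXV=0$ and $\|V-U_1\|\le C\sqrt\eta$.

Take $p=P$, $\alpha=\eta\pi N/(2n)$ and $\mathcal B(z)=\{1-a(z)\}VV'$, which lies in $\Theta$. By (12),

$$L(0)-L(\mathcal B)\ge\|YU_1\|_{\rm F}^2-CT\big(\sqrt\eta+e^{-c\eta^2\tau^2}\big).$$

On the other hand, $L(0)-L(\mathcal A)=\|YU_1\|_{\rm F}^2-\|EU_1\|_{\rm F}^2$, and $\|EU_1\|_{\rm F}^2\ge T/(2M)$ w.h.p. Choose $\eta$ small and then $\tau$ large. ∎

The next lemma shows that removing $k$ directions from the data forces the loading to satisfy $\kappa(V)\ge k/N$, up to a small error.

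**Lemma 3** (Cost of a gap). *Under the conditions of Theorem 2, for every $\delta>0$ there are $K,c>0$ with the following property. Let $Q$ be a nonrandom matrix with $k\le(r_2+1)N$ orthonormal rows. The probability that $\|QZ\|\le T$ and some orthonormal $V$ satisfies*
$$\|QZV\|\le T^{-K}\quad\text{and}\quad\kappa(V)\le k/N-\delta$$
*is at most $e^{-cN}$.*

**Proof.** Write $r=r_2$, $d=rN$ and $\varepsilon=T^{1-K}$, and fix a small $\eta>0$. We first take $X$ to have i.i.d. standard normal entries. Suppose that $\|QZ\|\le T$ and that an orthonormal $V$ has $\|QZV\|\le T^{-K}$.

*Step 1: $QZ$ has nearly $k$ singular values above $\varepsilon$.* Let $j$ be their number, and let $v_d$ be the volume of the unit ball in $\mathbb R^d$. Let $\mathcal V$ be the set of $N\times r$ matrices $\widetilde V$ with singular values in $[1/2,2]$ and $\|QZ\widetilde V\|\le2\varepsilon$. Bounding the density of $QZ\widetilde V$ shows that

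$$\mathbb E\operatorname{vol}(\mathcal V)\le v_d(2\sqrt r)^d(4\varepsilon)^k.$$

The set $\mathcal V$ contains the ellipsoid $V+\{\Xi:4\|\Xi\|_{\rm F}^2+\varepsilon^{-2}\|QZ\Xi\|^2\le1\}$, whose volume is at least $v_d(3T)^{-d}\varepsilon^j$. By Markov's inequality, outside an event of probability $e^{-N}$, we have $(k-j)\log(1/\varepsilon)\le CN\log T$, with $C$ independent of $K$. For large $K$, this gives $j\ge k-\eta N$.

*Step 2: rescaling.* Let $H=T\varepsilon^{-2}Z'Q'QZ$. Let $\Omega$ be the unique minimizer, over symmetric $r\times r$ matrices $\Omega\ge\eta I$, of the strictly convex and coercive function

$$N\operatorname{tr}\Omega-\log\det(\Omega\otimes I_N+H).$$

Put $R=(\Omega\otimes I_N+H)^{-1}$, with $N\times N$ blocks $R_{ab}$, and let $\Psi_{ab}=\operatorname{tr}(R_{ab})/N$. The optimality conditions are $\Psi\le I$ and $\operatorname{tr}\{(I-\Psi)(\Omega-\eta I)\}=0$. Hence

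$$\operatorname{tr}\Omega\le N^{-1}\operatorname{tr}\{(\Omega\otimes I_N)R\}+r\eta.$$

The eigenvalues of $(\Omega\otimes I_N)R$ lie in $(0,1]$, so $\|\Omega\|\le2r$. Since $H$ has $j$ eigenvalues above $T$, at least $j$ eigenvalues of $(\Omega\otimes I_N)R$ are at most $2r/T$. Therefore

$$\langle V,R^{-1}V\rangle\le\operatorname{tr}\Omega+1/T\le r-k/N+(r+2)\eta. \tag{13}$$

*Step 3: rotation invariance.* Replacing $X$ by $XO$, for a rotation $O$, preserves its law and leaves $\Omega$ unchanged. It replaces $R_{ab}$ by $O'R_{ab}O$. For a uniformly random $O$, the mean of $U_2'O'R_{ab}OU_2$ is $\Psi_{ab}I$. As $\|R\|\le1/\eta$, concentration on the rotation group (Vershynin, 2018, Section 5.2) gives

$$\|U_2'R_{ab}U_2-\Psi_{ab}I\|\le\eta/r\quad\text{for all }a,b,$$

with probability at least $1-e^{-cN}$.

Let $\Gamma=U_2'V$. Since $\Psi\le I$, we have $\langle U_2\Gamma,R\,U_2\Gamma\rangle\le(1+\eta)\|\Gamma\|_{\rm F}^2$. By the Cauchy–Schwarz inequality,

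$$\|\Gamma\|_{\rm F}^4=\langle U_2\Gamma,V\rangle^2\le(1+\eta)\|\Gamma\|_{\rm F}^2\,\langle V,R^{-1}V\rangle.$$

As $\|\Gamma\|_{\rm F}^2=r-\kappa(V)$, (13) gives $\kappa(V)>k/N-\delta$ for small $\eta$. This proves the lemma for white noise.

*Step 4: change of measure.* View each row of $Q$ as an $n\times r$ matrix, and let the rows of $\Pi$ be an orthonormal basis for the span of all their columns. Then $\Pi$ has $O(N)$ rows, and $QZ$ is a function of $\Pi X$.

Under Theorem 2, the component of $y_t$ orthogonal to $U_1$ and $U_2$ is white noise independent of the rest. Thus the covariance of $\mathrm{vec}(\Pi X)$ has only $O(N)$ eigenvalues $1+\theta_i$ different from one, and $\theta_i=O(\tau)$. Its density ratio against white noise has second moment $\prod_i(1-\theta_i^2)^{-1/2}=e^{o(N)}$. The Cauchy–Schwarz inequality transfers the bound. ∎

**Lemma 4** (Frequencies of large gain). *Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1/2)$. There is $K$ such that w.h.p. every tame $\mathcal B=UBV'\in\Theta$ satisfies the following, where $m_j=m_j(\mathcal B,T^K)$.*

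*(a) $h(\mathcal B)\le C\ell$.*

*(b) $\sum_jm_j\le(r_2+\delta)N/T$ and $m_1\le(q+\delta)N/T$.*

*(c) Under the conditions of Theorem 2, $\sum_jm_j\le\{\kappa(V)+\delta\}N/T$.*

*(d) $h(\mathcal B)\le C\{\log T+\kappa(V)NP/T\}$.*

**Proof.** For each $B^\circ$, let the rows of $Q_k$ be the top $k$ right singular vectors of $W_{B^\circ}$. For tame $\mathcal B$, we have $\sigma_k(W_{B^\circ})\|Q_kZV\|\le\|W_{B^\circ}ZV\|\le2T$. Hence

$$\sigma_k(W_B)\le1+2T/\|Q_kZV\|. \tag{14}$$

Take $k=\lceil(r_2+\delta/2)N\rceil$ and fix $B^\circ$. For $\varepsilon<1$, use (G2) on an $\varepsilon/T$-net of orthonormal matrices. The probability that $\|Q_kZV\|\le\varepsilon$ for some $V$ is at most

$$(CT/\varepsilon)^{r_2N}(4M\varepsilon)^k\le T^{CN}\varepsilon^{\delta N/2}.$$

Let $\varepsilon_h=\exp\{-C_\delta(\log T+Ph/N)\}$, with $C_\delta$ large. Summing over all $h$ and $B^\circ\in\mathcal N_h$, w.h.p. every tame $\mathcal B$ has $\sigma_k(W_B)\le3T/\varepsilon_h$, where $h=h(\mathcal B)$.

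Lemma 1(a) and (b) then give $h\le C(\log T+Ph/N+NP/T)$. As $P=o(N)$, this proves (a). It follows that $Ph=o(N)$, so $3T/\varepsilon_h\le T^K$ for a fixed $K$. Lemma 1(a) now gives the first bound in (b).

For the second bound, let $u\in\mathbb R^{r_1}$ be a unit vector. The tensor $Uuu'BV'$ is tame and has ranks at most $(1,q,q)$. Apply the first bound to these ranks, with $\delta/2$ in place of $\delta$. For every $u$, the fraction of the circle on which $\|u'B(z)\|>T^K$ is then at most $(q+\delta/2)N/T$.

If $\|B(z)\|>T^{K+1}$ and $u$ is uniformly random, then $\|u'B(z)\|>T^K$ with probability at least $1-C/T$. Fubini's theorem gives the second bound, with $K+1$ in place of $K$.

For (c), apply Lemma 3, with $\delta/2$, to all $Q_k$ with $k\le(r_2+1)N$ and $B^\circ\in\mathcal N_{C\ell}$. There are only $e^{o(N)}$ such matrices. For $k=\lceil\{\kappa(V)+\delta/2\}N\rceil$, (14) bounds $\sigma_k(W_B)$ by a fixed power of $T$. Lemma 1(a) gives (c).

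For (d), rotate the columns of $V$, adjusting $B$, so that $\|V-U_2\|_{\rm F}^2\le2\kappa(V)$. For fixed $B^\circ$ and $k\le N$, (G2) and a net argument give

$$\|Q_kZU_2\|\ge c\sqrt k,\qquad\|Q_kZ\|\le C\sqrt N,$$

with probability at least $1-2e^{-k}$. W.h.p., these hold simultaneously for all $h$, all $B^\circ\in\mathcal N_h$ and all $C_1Ph\le k\le N$, where $C_1$ is large.

Take $h=h(\mathcal B)$ and $k=\lceil C_2\{Ph+\kappa(V)N\}\rceil$, with $C_2\ge C_1$ large. If $k>N$, then $\kappa(V)\ge c$, and (d) follows from (a). Otherwise,

$$\|Q_kZV\|\ge c\sqrt k-C\sqrt{2\kappa(V)N}\ge1.$$

By (14) and Lemma 1(a) and (b), $h\le C\{\log T+P^2h/T+\kappa(V)NP/T\}$. Since $P^2=o(T)$, (d) follows. ∎

The last lemma uses the method of mixtures for self-normalized martingales; see Abbasi-Yadkori, Pál and Szepesvári (2011). Lemma 1 then bounds the resulting determinant with the sharp constant.

**Lemma 5** (Likelihood ratio bound). *Suppose that Assumptions 1 and 2 hold with $\Sigma=I$. Fix $K>0$, and let $s\in[c,1]$ be nonrandom. Define*

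$$\Phi(U,B,V)=\|EU\|_{\rm F}^2-\frac1s\sum_{t=1}^T\Big\|U'\epsilon_t-\sum_jB_jV'y_{t-j}\Big\|^2-r_1T\log s,$$

*which equals $G(UBV')$ when $s=1$. W.h.p., every tame $\mathcal B=UBV'\in\Theta$ satisfies*

$$\Phi(U,B,V)\le2nP\sum_j\log\sec\{\pi m_j(\mathcal B,T^K)/2\}+CN\log T.$$

**Proof.** Replace $B$ by $B^\circ$, and $U$ by a nearby point $U^\circ$ of a $T^{-2}$-net of orthonormal matrices. For tame $\mathcal B$, this changes $\Phi$ by $O(1)$. By Lemma 4(a), only a nonrandom family of $e^{CN\log T}$ pairs $(U^\circ,B^\circ)$ is needed.

For each pair and every $\widetilde V\in\mathbb R^{N\times r_2}$, the variable $\exp\{\Phi(U^\circ,B^\circ,\widetilde V)/2\}$ is a product of conditional Gaussian likelihood ratios. It therefore has mean one. By Markov's inequality, w.h.p. its average over the ball $\|\widetilde V\|_{\rm F}\le\sqrt{r_2}+1$ is at most $e^{CN\log T}$, for all pairs.

This ball contains $V+\mathcal E$, where $\mathcal E=\{\Xi:\|\Xi\|_{\rm F}^2+\|W_{B^\circ}Z\Xi\|^2\le1\}$. The function $\Phi$ is quadratic in its last argument and $\mathcal E$ is symmetric. Hence the average of $\Phi$ over $V+\mathcal E$ is at least $\Phi(U^\circ,B^\circ,V)-1/s$. Jensen's inequality and a comparison of volumes give

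$$\Phi(U^\circ,B^\circ,V)\le\log\det(I+Z'W_{B^\circ}'W_{B^\circ}Z)+CN\log T.$$

The determinant has order $r_2N$, and $\sigma_i(W_{B^\circ}Z)\le T\{\sigma_i(W_B)+1\}$. Its logarithm is therefore at most

$$2\sum_i\log^+\{\sigma_i(W_B)/T^K\}+CN\log T.$$

Lemma 1(c) completes the proof. ∎
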